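# Optimal accumulation functions under a finite-sample FDR constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accumulation test rejects the longest initial segment of a ranked list on which the scores $h(p_i)$ average at most $\alpha$. Its power is governed by the mean of $h$ under the alternative, and Li and Barber left open the problem of minimizing this mean. We treat this problem for independent uniform nulls, under the constraint that the test keeps a finite-sample false discovery rate (FDR) guarantee, with a given offset $c\ge 0$, at every level. Suppose that $\inf h=0$, and that the non-null density is decreasing and satisfies a convexity condition. The condition holds for $z$- and $\chi^2$-tests, and for $t$- and $F$-tests with at least two residual degrees of freedom. We prove that the non-null mean of $h$ is at least that of the HingeExp function with parameter $1+c$. In particular, against all these alternatives at once, ForwardStop is optimal among uncorrected tests with exact FDR control. For $c>0$, the bound is attained when the offset is an exponential variable with mean $c$. With a constant offset, the same value is attained after doubling the offset.

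## 1 Introduction

When hypotheses $H_1,\dots,H_n$ come ranked, by an earlier experiment or by the path of a model selection algorithm, it is natural to reject an initial segment of the list. Li and Barber [10] proposed a general rule for choosing its length. One fixes a nonnegative function $h$ on $[0,1]$ with integral one, and uses $\sum_{i\le k}h(p_i)$ to estimate the number of nulls among the first $k$ hypotheses. ForwardStop [5], SeqStep [2] and HingeExp [10] are three choices of $h$.

The non-null p-values bias this estimate upward, so a good $h$ should have a small mean under the alternative. Li and Barber showed that step functions minimize this mean among functions with a given upper bound, and left the general problem open. Their result does not cover ForwardStop or HingeExp, which are unbounded.

Some constraint is needed, since the bias can be reduced by concentrating $h$ closer and closer to $p=1$. Doing so weakens the finite-sample error guarantee, which then requires a larger additive correction, or *offset*. In this paper we take the offset itself as the constraint. We ask how small the bias can be among all accumulation functions for which a given guarantee is true, whatever the method of proof. Under a convexity condition on the alternative, the answer is given by the HingeExp family, with ForwardStop as its member at offset zero.

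**Outline** Section 2 defines the guarantees and reviews related work. Section 3 states the results on FDR control and on power. Section 4 proves them, with some details deferred to the appendix. Section 5 concludes.

## 2 Problem and method

A *configuration* consists of a length $n$, a fixed set of nulls $\mathcal H_0\subseteq\{1,\dots,n\}$, and a joint law for $p_1,\dots,p_n$. The null p-values are i.i.d. uniform on $[0,1]$ and independent of the non-null p-values, which are otherwise arbitrary. Write
$$V(k)=\#\{i\le k:i\in\mathcal H_0\},\qquad \mathsf{FDP}(k)=V(k)/k,$$
with $0/0=0$ throughout.

An *accumulation function* is a measurable $h:[0,1]\to[0,\infty]$ with $\int_0^1h=1$. At level $\alpha\in(0,1)$ and with offset $\xi$, the test rejects the first $\widehat k_h(\xi)$ hypotheses, where
$$\widehat k_h(\xi)=\max\Big\{k\in\{1,\dots,n\}:\ \xi+\sum_{i\le k}h(p_i)\le\alpha k\Big\},\qquad \max\emptyset=0. \tag{1}$$

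**Definition 1** (Guarantees with offset $c$). Let $c\ge0$, and let $\mathcal E$ be a standard exponential variable independent of the p-values. We say that $h$ satisfies one of the following guarantees at level $\alpha$ if its inequality holds for every configuration:
$$
\begin{aligned}
(\mathrm M_c)\qquad&\mathbb E\Big[\frac{V(\widehat k_h(0))}{c/\alpha+\widehat k_h(0)}\Big]\le\alpha &&\text{(modified FDR)},\\
(\mathrm D_c)\qquad&\mathbb E\big[\mathsf{FDP}(\widehat k_h(c))\big]\le\alpha &&\text{(deterministic offset)},\\
(\mathrm R_c)\qquad&\mathbb E\big[\mathsf{FDP}(\widehat k_h(c\,\mathcal E))\big]\le\alpha &&\text{(random offset)}.
\end{aligned}
$$

For $c=0$, all three say that the uncorrected test controls the FDR. A large $c$ is costly: the test $\widehat k_h(c)$ makes either no rejections or at least $c/\alpha$, and $(\mathrm M_c)$ says little about shorter lists of discoveries.

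**Existing methods** For $C\ge1$, the HingeExp function is
$$h_C(t)=C\log\Big(\frac1{C(1-t)}\Big)\,\mathbb 1\{t>1-1/C\}.$$
The function $h_1$ is ForwardStop, which satisfies $(\mathrm M_0)$ [5, Theorem 2]. Every accumulation function bounded by $C$ satisfies $(\mathrm M_C)$ [10, Theorem 1]. This includes the SeqStep function $C\,\mathbb 1\{t>1-1/C\}$. For $h_C$, the guarantee stated in [10, Lemma 1] is $(\mathrm M_{2C})$.

If the non-null p-values have density $f$, we call
$$\mu_f(h)=\int_0^1h(t)f(t)\,dt$$
the *bias* of $h$. In the asymptotic model of [10, Theorem 3], the limiting power is a nonincreasing function of the bias.

**Preview of theoretical results** Theorem 1 shows that $h_{1+c}$ satisfies $(\mathrm R_c)$, $(\mathrm M_{2c})$ and $(\mathrm D_{2c})$. Our main result, Theorem 2, is the converse bound. If $\inf h=0$ and $h$ satisfies any one of $(\mathrm M_c)$, $(\mathrm D_c)$, $(\mathrm R_c)$ at every level, then
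$$\mu_f(h)\ge\mu_f(h_{1+c})$$
for every $f$ satisfying condition (2) below. Theorem 3 gives an approximate version for functions tuned to a single level.

### 2.1 Related work

The closest optimality result is [10, Lemma 2], on bounded functions. For unrestricted $h$, Lei and Fithian [8] observed that $\mu_f(h)\ge\inf f$. That bound does not involve the error guarantee, and it equals zero for one-sided Gaussian alternatives. They also showed that procedures which may skip hypotheses can outperform accumulation tests; our comparisons stay within the family (1). The extensions of Lei, Ramdas and Fithian [9] and Ramdas [12] work with bounded or truncated accumulation functions. He et al. [6] and Rajchert and Keich [11] showed that the additive correction in Selective SeqStep+ cannot in general be reduced. Their lower bounds concern a fixed step function.

Our FDR proofs use the reverse martingale method of Storey, Taylor and Siegmund [13], which G'Sell et al. [5] applied to ForwardStop. The random offset is an instance of the classical delay that makes a renewal process stationary [4, Chapter XI]. In reliability theory, ageing properties of a distribution are known to give linear bounds on its renewal function [3]. Our lower bound runs in the opposite direction, from the renewal function to a comparison of integrated tails. See Klar [7] for related stochastic orders.

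## 3 Theoretical results

### 3.1 False discovery rate control

**Theorem 1.** *Let $c\ge0$ and $\alpha\in(0,1)$. At level $\alpha$:*

*(a) $h_{1+c}$ satisfies $(\mathrm R_c)$.*

*(b) $h_{1+c}$ satisfies $(\mathrm M_{2c})$ and $(\mathrm D_{2c})$. The expectations in $(\mathrm M_c)$ and $(\mathrm D_c)$ are at most $4\alpha/3$.*

*(c) If $c>0$, then $h_{1+c}$ satisfies neither $(\mathrm M_c)$ nor $(\mathrm D_c)$.*

Part (b) lowers the offset for $h_C$ from $2C$ to $2(C-1)$, and so recovers the guarantee of ForwardStop at $C=1$. For $C=2$, the value used in the experiments of [10], it gives HingeExp the same modified FDR guarantee as SeqStep.

Our proof does not use [10, Lemma 1]. The argument given there has a gap: it assigns a Beta law to a ratio of sums after conditioning on the unordered summands, although the ratio then takes only finitely many values.

### 3.2 Power

We consider densities $f$ on $(0,1)$ such that
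$$f\text{ is nonincreasing, and }x\mapsto f(1-e^{-x})\text{ is convex on }(0,\infty). \tag{2}$$
Monotonicity is the assumption of [10, Lemma 2]. Condition (2) is preserved under mixtures, and it holds for every convex nonincreasing density because $1-e^{-x}$ is concave. It also covers the standard Gaussian tests.

**Lemma 1.** *Under any nonzero effect (positive, for one-sided tests), the density of the p-value is strictly decreasing and satisfies (2) for one- and two-sided $z$-tests and for $\chi^2$-tests. The same holds for one- and two-sided $t$-tests and for $F$-tests with at least two residual degrees of freedom.*

#### 3.2.1 A lower bound on the bias

We assume that $\inf h=0$, as is true of all three existing methods. A test with $\inf h>0$ can make no rejections at levels below $\inf h$. No monotonicity or higher moments of $h$ are assumed.

**Theorem 2.** *Let $c\ge0$, and let $h$ be an accumulation function with $\inf h=0$. Suppose that one of $(\mathrm M_c)$, $(\mathrm D_c)$, $(\mathrm R_c)$ holds for $h$ at every level, or merely along a sequence of levels tending to zero. Then, for every density $f$ satisfying (2),*
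$$\mu_f(h)\ \ge\ \mu_f(h_{1+c})=\int_0^1\log(1/v)\,f\Big(1-\frac v{1+c}\Big)\,dv. \tag{3}$$
*If $f$ is strictly decreasing, equality holds only if $h=h_{1+c}$ almost everywhere.*

Theorems 1 and 2 have three consequences, for functions with infimum zero, guarantees holding at every level, and strictly decreasing $f$ satisfying (2).

- ForwardStop is the unique minimizer of the bias among uncorrected tests that control the FDR. Any function that beats it against even one such $f$ violates FDR control at all sufficiently small levels.
- For every $c$, the function $h_{1+c}$ is the unique minimizer under $(\mathrm R_c)$.
- Under $(\mathrm M_c)$ or $(\mathrm D_c)$, the infimum of the bias lies between $\mu_f(h_{1+c})$ and $\mu_f(h_{1+c/2})$.

The next result allows $h$ to be tuned to one level.

**Theorem 3.** *Let $c\ge 0$, and let $h$ be an accumulation function with $\inf h=0$ that satisfies $(\mathrm M_c)$ or $(\mathrm D_c)$ at a single level $\alpha<1/2$. Then, for every density $f$ satisfying (2),*
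$$\mu_f(h)\ge(1-2\alpha)\,\mu_f\big(h_{(1+c)/(1-2\alpha)}\big).$$

*Remark 1.* The proofs of Theorems 2 and 3 use the guarantee only on lists in which all non-nulls precede all nulls. On these lists $\mathsf{FDP}(k)$ is nondecreasing in $k$. Both theorems therefore also apply when FDR control is assumed for the conservative test of [10, equation (8)] with constant $c$, which is $\widehat k_h(c-\alpha)\ge\widehat k_h(c)$.

#### 3.2.2 From bias to discoveries

The bias comparison yields a comparison of the rejection sets, with no assumption on the quality of the ranking.

**Corollary 1.** *Let $h$ be as in Theorem 2 and not almost everywhere equal to $h_{1+c}$. Suppose that the non-null p-values are i.i.d. with a strictly decreasing density $f$ satisfying (2). Fix $\alpha\in(0,1)$, and let $\xi$ be $c\,\mathcal E$ or any nonnegative constant. Then*
$$\lim_{k_0\to\infty}\ \sup_{n,\mathcal H_0}\ \mathbb P\Big\{\widehat k_h(0)>\max\{k_0,\ \widehat k_{h_{1+c}}(\xi)\}\Big\}=0 .$$

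Thus HingeExp makes all but $O_P(1)$ of the competitor's discoveries, even when the competitor is run without its offset. Along any sequence of rankings in which the number of non-nulls tends to infinity, its power is at least the competitor's power minus $o(1)$.

*Example 1 (Beta alternatives).* Let $f(t)=\gamma(1-t)^{\gamma-1}$ with $\gamma>1$, as in the simulations of [5]. Condition (2) holds, and (3) reads
$$\mu_f(h)\ge\frac1{\gamma(1+c)^{\gamma-1}}.$$
Take $c=2$. SeqStep and HingeExp with $C=2$ both satisfy $(\mathrm M_2)$, with biases $2^{1-\gamma}$ and $2^{1-\gamma}/\gamma$. The lower bound is $3^{1-\gamma}/\gamma$, and $h_3$ attains it under $(\mathrm R_2)$.

*Example 2 (weak Gaussian signals).* For a one-sided $z$-test with shift $\theta$, we have $f(1-u)=\exp\{\theta\Phi^{-1}(u)-\theta^2/2\}$. If $\theta\to0$ and $\theta\sqrt{2\log c}\to\ell\in(0,\infty)$, the right side of (3) tends to $e^{-\ell}$ by dominated convergence. A test with bias above $\alpha$ makes only $O_P(1)$ rejections, by the law of large numbers. For fixed $\alpha$, and under any of the three guarantees required at every level, the offset needed to bring the bias of some $h$ with $\inf h=0$ down to $\alpha$ is therefore
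$$c=\exp\Big\{(1+o(1))\frac{\log^2(1/\alpha)}{2\theta^2}\Big\}.$$

## 4 Proofs

Let $X_1,X_2,\dots$ be the scores $h(p_i)$ of the successive nulls, extended to an infinite i.i.d. sequence. Put $S_0=0$, $S_m=X_1+\dots+X_m$, and
$$N(t)=\#\{m\ge1:S_m\le t\},\qquad U(t)=\sum_{m\ge0}\mathbb P\{S_m\le t\}=\mathbb 1\{t\ge0\}+\mathbb EN(t).$$
Both vanish for $t<0$. The renewal function $U$ is finite because $\mathbb P\{X_1>0\}>0$.

### 4.1 Proof of Theorem 1 (FDR control)

Call $\tau$ a *reverse stopping time* for a process $Z$ if it takes finitely many values in $[0,\infty)$ and each event $\{\tau=t\}$ is determined by $(Z(u))_{u\ge t}$. Let $K$ be a Poisson process of rate one. We need two lemmas.

**Lemma 2.** *Let $c>0$ and $h=h_{1+c}$. Let $G_0,G_1,\dots$ be i.i.d. and independent of $K$, with $\mathbb P\{G_j=g\}=c^g/(1+c)^{g+1}$ for $g=0,1,\dots$, so that $\mathbb EG_j=c$. Put $Y(t)=\sum_{j=1}^{K(t/c)}G_j$. Then, as processes on $[0,\infty)$,*
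$$N(\cdot)\overset d=G_0+Y(\cdot)\qquad\text{and}\qquad N(\cdot-c\,\mathcal E)\overset d=Y(\cdot).$$

*Proof.* A null score is zero with probability $c/(1+c)$, and otherwise is exponential with mean $1+c$. Hence $N(0)$ has the law of $G_0$. Independently of this, $N$ jumps at the points of a Poisson process of rate $1/(1+c)$, by i.i.d. amounts distributed as $1+G_0$.

The nonzero jumps of $Y$ occur at rate $c^{-1}\cdot c/(1+c)=1/(1+c)$. By lack of memory, their sizes are also distributed as $1+G_0$. This proves the first identity.

For the second, $Y$ vanishes until the first arrival of $K(\cdot/c)$, whose time has the law of $c\,\mathcal E$. From then on it evolves as $G_1$ plus an independent copy of $Y$. □

**Lemma 3.** *If $\sigma$ is a reverse stopping time for $K$ and $0<\kappa\le2$, then*
$$\mathbb E\Big[\frac{K(\sigma)+1}{\sigma+\kappa}\Big]\le\frac4{\kappa(4-\kappa)}.$$

*Proof.* Write $(k)_r=k(k-1)\cdots(k-r+1)$, with $(k)_0=1$. For $s>0$, define
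$$W(k,s)=\frac1\kappa\sum_{r\ge0}\Big(\frac\kappa4\Big)^r\frac{(k)_r}{s^r}.$$
We claim that $W(k,s)\ge(k+1)/(s+\kappa)$. This is clear for $k=0$, and by induction
$$W(k,s)=\frac1\kappa+\frac{\kappa k}{4s}W(k-1,s)\ \ge\ \frac1\kappa+\frac{\kappa k^2}{4s(s+\kappa)}=\frac{k+1}{s+\kappa}+\frac{(2s-\kappa k)^2}{4\kappa s(s+\kappa)}.$$

For $s<u$, given the path from time $u$ onward, $K(s)$ is $\mathsf{Binomial}(K(u),s/u)$. Thus each $(K(s))_r/s^r$ is a reverse martingale with mean one. Let $\epsilon>0$ be smaller than every positive value of $\sigma$. Optional stopping at $\sigma\vee\epsilon$ gives
$$\mathbb E\Big[\frac{K(\sigma\vee\epsilon)+1}{(\sigma\vee\epsilon)+\kappa}\Big]\le\frac1\kappa\sum_{r\ge0}(\kappa/4)^r=\frac4{\kappa(4-\kappa)}.$$
Let $\epsilon\downarrow0$ and apply Fatou's lemma. □

*Proof of Theorem 1(a) and (b).* Take $h=h_{1+c}$ and condition on the non-null p-values. Put
$$a_k=\alpha k-\sum_{i\le k,\ i\notin\mathcal H_0}h(p_i)\ \le\ \alpha k.$$
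We treat the three guarantees together:

- for $(\mathrm R_c)$, set $Z(t)=N(t-c\,\mathcal E)$, $t_k=a_k$ and $d=0$;
- for $(\mathrm M_d)$, set $Z=N$ and $t_k=a_k$;
- for $(\mathrm D_d)$, set $Z=N$ and $t_k=a_k-d$.

In each case, an index $k$ with $V(k)\ge1$ meets the inequality in (1) exactly when $Z(t_k)\ge V(k)$, and this forces $t_k\ge0$. The $t_k$ need not be monotone, but
$$\tau=\max\big(\{0\}\cup\{t_k:\ Z(t_k)\ge V(k)\ge1\}\big)$$
is a reverse stopping time for $Z$.

Let $\widehat k$ be the selected cutoff, and suppose that $V(\widehat k)\ge1$. Then $V(\widehat k)\le Z(t_{\widehat k})\le Z(\tau)$. Also, $\tau=t_j$ for some $j\le\widehat k$. Hence $\tau\le\alpha\widehat k$ in the first two cases, and $d+\tau\le\alpha\widehat k$ in the third. The ratio in Definition 1 is therefore always at most
$$\alpha\,\frac{Z(\tau)}{d+\tau}. \tag{4}$$

For (a), $Z$ is a compound Poisson process with $Z(0)=0$ and $\mathbb EZ(t)=t$. This follows from Lemma 2 if $c>0$; if $c=0$, then $Z$ is a Poisson process. Its increments are exchangeable, so $Z(t)/t$ is a reverse martingale with mean one. For $\epsilon>0$ below every positive $t_k$,
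$$\mathbb E[Z(\tau)/\tau]\le\mathbb E[Z(\tau\vee\epsilon)/(\tau\vee\epsilon)]=1.$$
This proves (a), and also (b) when $c=0$.

For (b) with $c>0$, take $d=\kappa c$ and $\sigma=\tau/c$, and represent $N$ as $G_0+Y$. Each event $\{\sigma=s,\ K(s)=k\}$ is invariant under permutations of $G_0,\dots,G_k$. Summing over these events gives
$$\mathbb E\Big[\frac{N(\tau)}{\kappa c+\tau}\Big]=\mathbb E\Big[\frac{G_0+\dots+G_{K(\sigma)}}{c(\sigma+\kappa)}\Big]=\mathbb E\Big[\frac{G_0}c\cdot\frac{K(\sigma)+1}{\sigma+\kappa}\Big].$$
Given all the $G_j$, the variable $\sigma$ is a reverse stopping time for $K$. By Lemma 3 and $\mathbb EG_0=c$, the last expectation is at most $4/(\kappa(4-\kappa))$. Taking $\kappa=2$ and $\kappa=1$ in (4) proves (b). □

Part (c) is proved in Appendix A.1.

### 4.2 Proof of Theorems 2 and 3 (lower bounds)

We first turn each guarantee into a bound on the renewal process of the null scores.

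**Lemma 4.** *Let $\inf h=0$ and $b>0$. If $(\mathrm M_c)$ or $(\mathrm D_c)$ holds at level $\alpha$, then*
$$\mathbb E\Big[\frac{N(b)}{b+c+\alpha+\alpha N(b)}\Big]\le1. \tag{5}$$
*If $(\mathrm R_c)$ holds at level $\alpha$, then*
$$\mathbb E\Big[\frac{N(b-c\,\mathcal E)}{b+\alpha+\alpha N(b-c\,\mathcal E)}\Big]\le1. \tag{6}$$

*Proof.* Let $s=\lfloor b/\alpha\rfloor+1$, so that $b<\alpha s\le b+\alpha$. Begin the list with $s$ non-nulls whose p-values are constants with total score at most $\alpha s-b$. This is possible because $\inf h=0$. Follow them with $r$ nulls.

If $1\le m\le r$ and $S_m\le b-\xi$, then $k=s+m$ meets the inequality in (1). Hence
$$V:=V(\widehat k_h(\xi))\ge N(b-\xi)\wedge r.$$
When $V\ge1$, the cutoff equals $s+V$. The ratio in Definition 1 is thus $\alpha V/(c+\alpha s+\alpha V)$ for $(\mathrm M_c)$, and $\alpha V/(\alpha s+\alpha V)$ for the other two guarantees. Both are increasing in $V$.

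Use $\alpha s\le b+\alpha$ and let $r\to\infty$. With $\xi=0$ we get (5) under $(\mathrm M_c)$, and with $\xi=c\,\mathcal E$ we get (6). Under $(\mathrm D_c)$, run the same construction with $b+c$ in place of $b$ and with $\xi=c$. □

The key step turns a bound on the renewal function into a bound on the bias.

**Lemma 5.** *Let $C\ge1$ and $0<\beta\le C$, and put $h_*=(\beta/C)h_C$. Suppose that*
$$\mathbb E\,U(b-\beta\mathcal E)\le(C/\beta)\,b\qquad\text{for all }b>0. \tag{7}$$
*Then $\mu_f(h)\ge\mu_f(h_*)$ for every density $f$ satisfying (2). If $f$ is strictly decreasing, equality implies that $h=h_*$ almost everywhere.*

*Proof.* For $x>0$, let $Q(x)$ and $Q_*(x)$ be the Lebesgue measures of $\{h>x\}$ and $\{h_*>x\}$. Thus $Q(x)=\mathbb P\{X_1>x\}$ and $Q_*(x)=C^{-1}e^{-x/\beta}$. Write $(A\star B)(b)=\int_0^bA(x)B(b-x)\,dx$ and $\iota(b)=b$. Assumption (7) says that $Q_*\star U\le\iota$.

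For every $t\ge0$ we have $\sum_{m\ge0}\mathbb P\{S_m\le t<S_{m+1}\}=1$. Integrating over $t\in[0,b]$ gives the renewal identity $Q\star U=\iota$. Therefore
$$Q_*\star\iota=Q_*\star(Q\star U)=Q\star(Q_*\star U)\le Q\star\iota,$$
that is,
$$\int_0^\infty(b-x)_+\,Q(x)\,dx\ \ge\ \int_0^\infty(b-x)_+\,Q_*(x)\,dx\qquad\text{for all }b>0. \tag{8}$$

Put $t_x=1-Q_*(x)$ and $g(x)=f(t_x)$. By (2), $g$ is nonnegative, nonincreasing and convex on $(0,\infty)$. It can thus be written as
$$g(x)=g(\infty)+\int_{(0,\infty)}(b-x)_+\,\nu(db)$$
for a nonnegative measure $\nu$. Since $\int Q=1\ge\beta/C=\int Q_*$, inequality (8) and Tonelli's theorem give
$$\int_0^\infty gQ\ \ge\ \int_0^\infty gQ_*. \tag{9}$$
Both sides are finite. Indeed, $\int gQ_*=\beta\int_{1-1/C}^1f\le\beta$, so $g$ is integrable near zero, and $g$ is bounded elsewhere. Also $\mu_f(h_*)<\infty$, because $h_*$ is bounded on $[0,1/2]$ and $f$ is bounded on $[1/2,1)$. We may assume that $\mu_f(h)<\infty$.

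We finish with the Neyman–Pearson argument of [10, Lemma 2], applied to each level set. Since $\{h_*>x\}=(t_x,1]$ and $f$ is nonincreasing,
$$\Delta(t,x):=\big(\mathbb 1\{h(t)>x\}-\mathbb 1\{h_*(t)>x\}\big)\big(f(t)-f(t_x)\big)\ \ge\ 0.$$
Integrating over $t\in(0,1)$ and $x>0$ yields
$$\mu_f(h)-\mu_f(h_*)=\int_0^\infty g\,(Q-Q_*)+\iint\Delta,$$
which is nonnegative by (9).

Equality forces $\Delta=0$ almost everywhere. If $f$ is strictly decreasing, the two indicators then agree for almost every $(t,x)$, so $h=h_*$ almost everywhere. □

We will use the elementary identity
$$\mathbb E\big[(b-\beta\mathcal E+\beta)\,\mathbb 1\{\beta\mathcal E<b\}\big]=\int_0^b-\frac{d}{dx}\big[(b-x)e^{-x/\beta}\big]\,dx=b. \tag{10}$$

*Proof of Theorem 2.* By Lemma 5, it suffices to verify (7) with $\beta=C=1+c$.

Under $(\mathrm M_c)$ or $(\mathrm D_c)$, let $\alpha\downarrow0$ in (5). Monotone convergence gives $\mathbb EN(b)\le b+c$, or $U(b)\le b+C$, for all $b>0$. Now (7) follows from (10).

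Under $(\mathrm R_c)$, the same limit in (6) gives $\mathbb EN(y-c\,\mathcal E)\le y_+$ for $y>0$, and this is trivial for $y<0$. Let $X_*$ be an independent null score for $h_C$. Its Laplace transform is $(1+c\lambda)/(1+C\lambda)$, so $c\,\mathcal E+X_*\overset d=C\mathcal E$. Also, $\mathbb P\{X_*=b\}=0$ and $\mathbb E[X_*\wedge b]=1-e^{-b/C}$ for $b>0$. Hence
$$\mathbb E\,U(b-C\mathcal E)=\mathbb P\{C\mathcal E\le b\}+\mathbb EN(b-X_*-c\,\mathcal E)\le1-e^{-b/C}+\mathbb E(b-X_*)_+=b.$$

The integral formula in (3) comes from the substitution $v=C(1-t)$. □

*Proof of Theorem 3.* Fix $b>0$, and write $N=N(b)$ and $u=\mathbb EN$. For $i<j$, the event $\{S_j\le b\}$ implies the two independent events $\{S_i\le b\}$ and $\{S_j-S_i\le b\}$. Therefore $\mathbb EN^2\le u+2u^2$.

With $B=b+c+\alpha$, the Cauchy–Schwarz inequality and (5) give
$$u^2\le\mathbb E\Big[\frac N{B+\alpha N}\Big]\,\mathbb E\big[N(B+\alpha N)\big]\le Bu+\alpha(u+2u^2).$$
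Thus $(1-2\alpha)u\le b+c+2\alpha$, or equivalently
$$U(b)\le\frac{b+1+c}{1-2\alpha}.$$
By (10), condition (7) holds with $\beta=1+c$ and $C=(1+c)/(1-2\alpha)$. Lemma 5 completes the proof. □

### 4.3 Proof of Corollary 1 (comparison of discoveries)

Let $\mu_*=\mu_f(h_{1+c})$. By Theorem 2, there is a $\delta\in(0,\infty)$ with $\mu_*+\delta\le\mu_f(h)$. Choose $\epsilon>0$ so small that
$$\eta:=\delta(1-\alpha-\epsilon)-2\epsilon>0.$$

Construct all lists on one probability space, by interleaving one i.i.d. sequence of null p-values with one i.i.d. sequence of non-null p-values. By the strong law of large numbers, there is an almost surely finite $B\ge0$, not depending on $n$ or $\mathcal H_0$, such that for all $k$,
$$
\begin{aligned}
\sum_{i\le k}h(p_i)&\ge V(k)+(\mu_*+\delta)(k-V(k))-\epsilon k-B,\\
\sum_{i\le k}h_{1+c}(p_i)&\le V(k)+\mu_*(k-V(k))+\epsilon k+B.
\end{aligned}
$$
Suppose that $k=\widehat k_h(0)\ge1$. The first sum is then at most $\alpha k$, so $V(k)\le(\alpha+\epsilon)k+B$. Combining these inequalities,
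$$\xi+\sum_{i\le k}h_{1+c}(p_i)\le\alpha k-\eta k+\xi+(2+\delta)B.$$
Hence $\widehat k_{h_{1+c}}(\xi)\ge k$ whenever $\eta k\ge\xi+(2+\delta)B$. The probability in the corollary is therefore at most $\mathbb P\{\xi+(2+\delta)B>\eta k_0\}$, which tends to zero. □

## 5 Conclusion

A finite-sample FDR guarantee bounds the renewal function of the null scores, and this limits how far the bias of an accumulation test can be reduced. For alternatives satisfying (2) and functions with infimum zero, ForwardStop reaches this limit at offset zero. HingeExp reaches it at every exponential offset.

Several questions remain. For $c>0$, the smallest constant offset for $h_{1+c}$ lies between $c$ and $2c$. We have not determined it, nor the exact optimal bias under $(\mathrm M_c)$ or $(\mathrm D_c)$. We have also not determined how far the convexity in (2) can be weakened. Finally, the lower bounds do not cover accumulation functions that depend on $n$ or are estimated from the data.

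## A Appendix: proofs

### A.1 Proof of Theorem 1(c)

Take $s>c/\alpha$ non-nulls with p-value zero, followed by $r$ nulls. Put $t_m=t_0+\alpha m$, where $t_0=\alpha s$ for $(\mathrm M_c)$ and $t_0=\alpha s-c$ for $(\mathrm D_c)$. In both cases $t_0>0$. Represent $N$ as $G_0+Y$, as in Lemma 2, and set
$$J=\max\{m\ge0:N(t_m)\ge m\},\qquad\tau=t_J.$$
The index $J$ is almost surely finite, because $N(t)/t\to1$ and $\alpha<1$. Moreover $N(\tau)=J$, since $J\le N(t_J)\le N(t_{J+1})<J+1$.

For $r\ge J$, the test rejects $s+J$ hypotheses. By bounded convergence, as $r\to\infty$ the expectation in either guarantee tends to $\alpha\,\mathbb E[N(\tau)/(c+\tau)]$. We show that this limit exceeds $\alpha$.

Apply the reverse martingale property of $Y(t)/t$, conditionally on $G_0$, on each event $\{\tau=t_m\}$. Summing over $m$ gives
$$\mathbb E[\varphi(\tau)Y(\tau)/\tau]=\mathbb E[\varphi(\tau)Y(t_0)/t_0]$$
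for every $\varphi\ge0$. Taking $\varphi=1$ and $\varphi(t)=1/(c+t)$, we obtain
$$\mathbb E\Big[\frac{N(\tau)}{c+\tau}\Big]-1=\mathbb E\Big[\frac{G_0-cY(\tau)/\tau}{c+\tau}\Big]=\mathbb E\Big[\frac{G_0-cY(t_0)/t_0}{c+\tau}\Big]. \tag{11}$$

The time $\tau$ is determined by $N(t_0)$ and the increments of $Y$ after $t_0$, and these increments are independent of $(G_0,Y(t_0))$. Raising $N(t_0)$ by one strictly increases $J$, since $N(t_{J+1})+1\ge J+1$. Hence
$$\psi(j)=\mathbb E\big[(c+\tau)^{-1}\mid N(t_0)=j\big]$$
is strictly decreasing.

Let $G^*$ be an independent variable with $\mathbb P\{G^*=g\}=g\,\mathbb P\{G_0=g\}/c$. For $\varphi\ge0$,
$$\mathbb E[G_0\varphi(G_0)]=c\,\mathbb E\varphi(G^*),\qquad \mathbb E[Y(t_0)\varphi(Y(t_0))]=t_0\,\mathbb E\varphi(Y(t_0)+G^*).$$
The second identity is the standard size-bias formula for a compound Poisson variable. The right side of (11) therefore equals
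$$c\,\mathbb E\big[\psi(G^*+Y(t_0))-\psi(G_0+G^*+Y(t_0))\big],$$
which is positive because $\mathbb P\{G_0\ge1\}>0$. Both guarantees fail for all large $r$. □

### A.2 Proof of Lemma 1 (standard tests)

Write the p-value as $1-F_0(T)$, where $F_0$ is the null distribution function of a statistic $T$ with positive density on an interval. Let $L$ be the likelihood ratio of $T$. Then $f(1-e^{-x})=L(z(x))$, where $z$ is the inverse of $-\log F_0$.

If $F_0$ is log-concave, then $-\log F_0$ is convex and strictly decreasing, and so is $z$. It therefore suffices that $F_0$ be log-concave and that $L$ be convex and strictly increasing. A distribution function is log-concave if its density is log-concave [1]. It is also log-concave if the density is nonincreasing on its support, since it is then concave there. We check each case.

*One-sided $z$-test.* The null density is Gaussian, and $L(T)=e^{\theta T-\theta^2/2}$ with $\theta>0$.

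*$\chi^2_d$-test, including the two-sided $z$-test ($d=1$).* The null density is log-concave for $d\ge2$ and decreasing for $d=1$. The alternative is a Poisson mixture of the laws $\chi^2_{d+2j}$, so $L$ is a power series in $T$ with positive coefficients.

*$F_{d,r}$-test with $r\ge2$, including the two-sided $t$-test ($d=1$).* Use the equivalent statistic $T=\chi_d^2/(\chi_d^2+\chi_r^2)$. Its null law is $\mathsf{Beta}(d/2,r/2)$, whose density is log-concave for $d\ge2$ and decreasing for $d=1$. The alternative is a Poisson mixture of the laws $\mathsf{Beta}(d/2+j,r/2)$, so $L$ is again a power series with positive coefficients.

*One-sided $t_r$-test with $r\ge2$.* Use $T=Z/R$, where $Z\sim\mathcal N(\theta,1)$ and $R^2=Z^2+\chi_r^2$. Under the null, $T$ is independent of $R$ and has a log-concave density proportional to $(1-t^2)^{(r-2)/2}$ on $(-1,1)$. The likelihood ratio is $L(t)=e^{-\theta^2/2}\,\mathbb E_0[e^{\theta tR}]$, which is convex and strictly increasing. □
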